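# Limits on Rescaling Entropy Bounds for the Probability of Error

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hellman-Raviv and Santhi-Vardy inequalities bound the probability of error of a Bayesian adversary in terms of conditional entropy. Chatzikokolakis, Palamidessi and Panangaden sharpened each bound by a factor that depends only on the channel, and obtained the least valid factor by enumerating the corner points of the Bayes' risk. We ask how small this factor can be, and how much of the gain can be found efficiently. Over the finite channels that are not noiseless, its infimum is $\ln 4/\pi$ for the first bound and $1/\pi$ for the second. For channels given as explicit rational matrices, and assuming P ≠ NP, we determine the exact thresholds for approximating the two factors in polynomial time: they are $\pi/\ln 4\approx 2.266$ and $1/(1-4^{-1/\pi})\approx 2.803$. In particular, it is NP-hard to tell whether rescaling the Hellman-Raviv bound gains almost the most that it ever can, or almost nothing.

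## 1 Introduction

A randomized protocol that hides a secret $A$ and produces an observable $O$ is described by a channel, the matrix of the probabilities $p(o|a)$. Given a prior on the secrets, the protection that it offers can be measured by the *Bayes' risk* $P_e$, the probability that an optimal guess is wrong, or by the conditional entropy $H(A|O)$. With entropy in nats, Hellman and Raviv [12] and Santhi and Vardy [19] proved respectively that

$$P_e\le \frac{H(A|O)}{\ln 4}\qquad\text{and}\qquad P_e\le 1-e^{-H(A|O)}. \tag{1}$$

The analyst of a protocol typically knows the channel but not the prior. Chatzikokolakis, Palamidessi and Panangaden [6, 7] therefore proposed to multiply each right-hand side by the least constant that keeps the bound valid for all priors on the given channel. We call these constants the *improvement factors*, and denote them by $c_{HR}$ and $c_{SV}$. It is shown in [6] that they can be computed from finitely many priors, the *corner points* of the Bayes' risk. For an instance of Crowds the computation gives $c_{SV}=0.925$.

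This gain is modest, and there can be exponentially many corner points. Are there protocols for which the method gains an order of magnitude? And when a large gain is available, can some of it be found without the enumeration? We show that the first answer is no, and we determine exactly how much can be guaranteed in polynomial time.

### 1.1 Contribution

All our channels are finite and *noisy*, meaning that some observable can be produced by two different secrets. In statements about complexity, the input is the full matrix, with rational entries and any number of rows and columns.

1. We prove that every noisy channel has a prior, supported on two secrets, with $P_e>H(A|O)/\pi$. Hence $c_{HR}>\ln 4/\pi\approx0.441$ and $c_{SV}>1/\pi\approx0.318$. Both constants are optimal for every number $n\ge2$ of secrets.

2. We prove that, for every small $\varepsilon>0$, it is NP-hard to distinguish $c_{HR}\ge1-\varepsilon$ from $c_{HR}\le\ln 4/\pi+\varepsilon$. Thus, unless P = NP, no polynomial algorithm has a better constant approximation ratio than the one that leaves the bound unchanged. The equality $c_{HR}=1$, in contrast, can be tested in polynomial time.

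3. For $c_{SV}$ we show that one linear program gives any approximation ratio above $1/(1-4^{-1/\pi})$, and that every ratio below this value is NP-hard. More precisely, for all rational $0<s<c<1$ we classify the problem of distinguishing $c_{SV}\ge c$ from $c_{SV}\le s$ as polynomial or NP-hard.

### 1.2 Related work

When both the channel and the prior are free, the exact relation between error and entropy is known; see Feder and Merhav [10]. Our problem has an alternation of quantifiers, since we look for the best channel against its worst prior. We know of no earlier study of the range or of the complexity of the factors of [6, 7].

The constant $\pi$ has appeared before in this context. Alvarado, Brännström, Agrell and Koch [1] showed that $H(A|O)/P_e\to\pi$ on the scalar Gaussian channel, for a fixed finite constellation and a fixed prior, as the signal-to-noise ratio grows. Our lower bound applies to every noisy channel, and the matching construction is uniform in the prior and in the number of secrets. Integrating the binary Bayes' risk over priors, as we do in Theorem 3.1, is a standard technique for $f$-divergences [17].

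The closest optimization problem is that of *Bayes security* [5], where one minimizes the ratio of the Bayes' risk to the error of a blind guess. That minimum is attained on two secrets, so it is easy to compute. Example 4.3 shows that nothing similar holds for $c_{HR}$.

Hardness results are known for the information flow of programs [20], whose channels are given succinctly. For explicit matrices, Barman and Fawzi [3] found the approximation threshold of optimal channel coding, and Bruno and Vaccaro [4] proved NP-hardness for the information bottleneck and the privacy funnel. Those problems optimize over codes or mechanisms, while ours optimizes over priors.

Our reduction uses known transformations of Label Cover: a simple form of Moshkovitz's fortification [15], the layering of Dinur, Guruswami, Khot and Regev [9], and Khot's smoothing [14]. The new ingredients are the matrices of Theorem 3.3 and the entropy estimate of Lemma 5.4.

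### 1.3 Plan of the paper

Section 2 fixes the notation. Section 3 finds the infima of the two factors. Section 4 gives the polynomial algorithms, and Section 5 proves that they are optimal. Section 6 returns to Crowds. One analytic lemma is proved in the appendix.

## 2 Channels, Bayes' risk and improvement factors

It is convenient to work with vectors and matrices that are not normalized. For a vector $y\ge0$, let $\|y\|=\sum_i y_i$ and

$$f(y)=\|y\|-\max_i y_i,\qquad h(y)=\sum_{i:\,y_i>0}y_i\ln\frac{\|y\|}{y_i}.$$

Both functions are nonnegative, concave and homogeneous of degree one. Hence they are superadditive, and nondecreasing in each coordinate. For a nonnegative matrix $M$ with $n$ rows and a vector $x\ge0$, define

$$P_M(x)=\sum_o f(x_1M_{1o},\dots,x_nM_{no}),\qquad H_M(x)=\sum_o h(x_1M_{1o},\dots,x_nM_{no}).$$

A *channel* is such a matrix with all row sums equal to 1, and a *prior* is a vector $x\ge 0$ with $\|x\|=1$. For a channel and a prior, these two quantities are the Bayes' risk and the conditional entropy.

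Placing two matrices side by side adds their functions $P$, and also their functions $H$. A column with a single nonzero entry contributes nothing to either. So a matrix with row sums at most 1 can be *completed* to a channel with the same $P$ and $H$, by giving each row a column of its own.

**Definition 2.1** *For a noisy channel $C$, the improvement factors $c_{HR}(C)$ and $c_{SV}(C)$ are the least constants such that, for all priors $x$,*

$$P_C(x)\le c_{HR}(C)\,\frac{H_C(x)}{\ln4},\qquad P_C(x)\le c_{SV}(C)\,\bigl(1-e^{-H_C(x)}\bigr).$$

The function $P_C$ is linear on each of finitely many polytopes that cover the set of priors, and the right-hand sides are concave. It is therefore enough to test the vertices of these polytopes, which are the corner points of [6]. In particular, each inequality is an equality at some prior with $H_C(x)>0$.

Both factors are at most 1, by (1). For $u\ge0$ we have

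$$1-e^{-u}\le u\le(1+u)(1-e^{-u}), \tag{2}$$

and the first inequality gives

$$c_{HR}(C)\le \ln4\cdot c_{SV}(C). \tag{3}$$

Finally, let $\mathbf 1_U$ be the indicator vector of a nonempty set $U$. Then

$$f(\mathbf 1_U)=|U|-1\le|U|\ln|U|=h(\mathbf 1_U).$$

Many inequalities need to be checked only on these vectors.

**Lemma 2.2** *Suppose that in each column of $M$ all the nonzero entries are equal. Let $\Phi$ be concave and homogeneous of degree one. If $P_M(\mathbf 1_U)\le\Phi(\mathbf 1_U)$ for all nonempty $U$, then $P_M(x)\le\Phi(x)$ for all $x\ge0$.*

**Proof** Write $x=\sum_r\gamma_r\mathbf 1_{U_r}$, where the $U_r$ are the upper level sets of $x$ and $\gamma_r>0$. These sets are nested, so on the support of any column a coordinate that maximizes $x$ also maximizes every $\mathbf 1_{U_r}$. Hence

$$P_M(x)=\sum_r\gamma_rP_M(\mathbf 1_{U_r})\le\sum_r\gamma_r\Phi(\mathbf 1_{U_r})\le\Phi(x).\qquad\square$$

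## 3 The range of the improvement factors

We first show that no noisy channel keeps the error below $1/\pi$ times the entropy at all priors.

**Theorem 3.1** *Let $i\ne j$ be rows of a channel $C$ whose supports intersect. Then there is a prior $x$ supported on $\{i,j\}$ with $P_C(x)>H_C(x)/\pi$. It can be chosen so that $x_iC_{io}=x_jC_{jo}>0$ for some $o$.*

**Proof** For $t\in\mathbb R$, let $x(t)$ have the entry $e^{t/2}$ at $i$, the entry $e^{-t/2}$ at $j$, and zeros elsewhere. By homogeneity,

$$(\pi P_C-H_C)(x(t))=\sum_{o:\,C_{io}C_{jo}>0}\sqrt{C_{io}C_{jo}}\;\psi\Bigl(t+\ln\frac{C_{io}}{C_{jo}}\Bigr), \tag{4}$$

where

$$\psi(u)=\pi e^{-|u|/2}-e^{u/2}\ln(1+e^{-u})-e^{-u/2}\ln(1+e^{u}).$$

The first term of $\psi$ has integral $4\pi$. Each of the two subtracted terms has integral $2\int_0^\infty\ln(1+v^{-2})\,dv=2\pi$. So (4) has integral zero over $\mathbb R$.

Since $\psi(u)<0$ for $u\ge\pi$, the nonempty sum (4) is negative for large $t$. It must then be positive for some other $t$, and normalizing $x(t)$ proves the first claim.

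For the second claim, consider the segment of the priors supported in $\{i,j\}$. The points with $x_iC_{io}=x_jC_{jo}>0$ cut it into pieces on which $P_C$ is linear, and $\pi P_C-H_C$ is therefore convex. This function vanishes at both ends of the segment, so it is positive at one of the cutting points. □

We now construct matrices that approach the constant $\pi$ at all priors simultaneously. Their entries are drawn from the following distribution, whose existence is proved in the appendix.

**Lemma 3.2** *For every $0<K<\pi$ there are positive integers $d,R$ and a list of $2^d$ rationals in $[1,R]$ such that a uniformly chosen entry $Z$ of the list satisfies*

$$\mathbb E\bigl[Z\ln(1+w/Z)\bigr]\ge K\,\mathbb E\bigl[Z\,\mathbf 1_{\{Z\le w\}}\bigr]\qquad\text{for all }w\ge0. \tag{5}$$

For Section 5 it is essential that the matrices have polynomial size, and that $R$ does not depend on the number of rows.

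**Theorem 3.3** *For every $0<K<\pi$ there are an integer $R$ and positive rational matrices $B_n$ with $n$ rows, computable in time polynomial in $n$, whose row sums are at most $R$ and which satisfy, for all $x\ge0$,*

$$K\,P_{B_n}(x)\le H_{B_n}(x)\qquad\text{and}\qquad h(x)\le H_{B_n}(x)\le R\,h(x).$$

**Proof** Take $d,R,Z$ from Lemma 3.2 and let $r=24R^2$. We use the standard construction of $r$-wise independent variables [13]. Let $\mathbb F$ be the smallest field of characteristic two with at least $\max(n,2^d)$ elements. Evaluate a uniformly random polynomial of degree less than $r$ at $n$ distinct points, and apply a map from $\mathbb F$ to the positions of the list that has fibers of equal size. This gives copies $Z_1,\dots,Z_n$ of $Z$, any $r$ or fewer of which are independent.

The matrix $B_n$ has one column for each polynomial, with entries $Z_i/|\mathbb F|^r$. Its size is polynomial in $n$, and its row sums equal $\mathbb E Z\le R$. Writing $Y_i=x_iZ_i$, we have

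$$P_{B_n}(x)=\mathbb E f(Y),\qquad H_{B_n}(x)=\mathbb E h(Y).$$

The bounds on $H_{B_n}$ in terms of $h$ follow from $x\le Y\le Rx$.

Let $D_i$ be the event that $Y_i\le Y_j$ for some $j\ne i$. Since $f(Y)\le\sum_iY_i\mathbf 1_{D_i}$, it remains to prove, for each $i$ with $x_i>0$, that

$$\mathbb E\bigl[Y_i\ln(\|Y\|/Y_i)\bigr]\ge K\,\mathbb E\bigl[Y_i\mathbf 1_{D_i}\bigr]. \tag{6}$$

Let $J=\{j\ne i: Rx_j\ge x_i\}$. We distinguish two cases.

If $|J|\ge r$, then $\|Y\|\ge rx_i/R\ge24\,Y_i$ always holds. As $\ln24>\pi$, this proves (6).

If $|J|<r$, let $Y^*=\max_{j\in J}Y_j$, with $Y^*=0$ when $J$ is empty. Every $j\notin J\cup\{i\}$ has $Y_j\le Rx_j<x_i\le Y_i$, so $D_i$ is the event $Y_i\le Y^*$. Moreover $\|Y\|\ge Y_i+Y^*$, and $Y^*$ is independent of $Z_i$. Conditioning on $Y^*$ and applying (5) with $w=Y^*/x_i$ proves (6). □

**Corollary 3.4** *For every $n\ge2$, over the noisy channels with $n$ rows,*

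$$\inf c_{HR}=\frac{\ln4}{\pi},\qquad\inf c_{SV}=\frac1\pi,$$

*and neither infimum is attained.*

**Proof** The strict lower bounds follow from Theorem 3.1 and (3). Conversely, let $C$ be the completion of $\beta B_n$, where $0<\beta\le1/R$. At every prior, $P_C\le H_C/K$ and $H_C\le\beta R\ln n$. By (2), $c_{SV}(C)\le(1+\beta R\ln n)/K$. Let $\beta\to0$ and then $K\to\pi$, and apply (3). □

## 4 Bounds computable in polynomial time

By Corollary 3.4, the answer 1 is always within a ratio $\pi/\ln4$ of $c_{HR}$, and within a ratio $\pi$ of $c_{SV}$. For $c_{SV}$ we can do better, using the maximum Bayes' risk $P^*=\max_xP_C(x)$. This is the value of a linear program: maximize $1-\sum_ot_o$ over priors $x$ and numbers $t_o$, subject to $t_o\ge x_iC_{io}$ for all $i,o$.

The function $s/(1-4^{-s})$ is strictly increasing for $s>0$, because its denominator is strictly concave and vanishes at 0. It equals 1 at $s=1/2$. Define

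$$\Gamma(s)=\min\Bigl\{1,\frac{s}{1-4^{-s}}\Bigr\},\qquad\rho_{HR}=\frac{\pi}{\ln4},\qquad\rho_{SV}=\frac1{1-4^{-1/\pi}}.$$

**Proposition 4.1** *Every noisy channel satisfies*

$$\max\{1/\pi,P^*\}<c_{SV}\le\Gamma(P^*)\le\rho_{SV}\,c_{SV}.$$

**Proof** The first inequality follows from Corollary 3.4 and from $1-e^{-H}<1$. The Hellman-Raviv bound gives $1-e^{-H_C(x)}\ge1-4^{-P_C(x)}$, which together with $c_{SV}\le1$ gives the second. For the third, let $s=\max\{1/\pi,P^*\}$. Then $\Gamma(P^*)\le s/(1-4^{-s})\le\rho_{SV}\,s$. □

We can also decide efficiently whether the Hellman-Raviv bound admits any improvement at all.

**Proposition 4.2** *A noisy channel has $c_{HR}=1$ iff it has two rows whose supports intersect and which are proportional on the intersection.*

**Proof** We claim that $h(y)\ge\ln4\cdot f(y)$, with equality iff $y$ has at most one positive entry, or exactly two which are equal. Indeed, $j\ln j\ge(j-1)\ln4$ for all integers $j\ge1$, strictly for $j\ge3$. The decomposition in Lemma 2.2 then gives the inequality, and makes it strict when $y$ has three or more positive entries. The case of two entries follows from the strict concavity of the binary entropy.

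If $c_{HR}=1$, there is a prior $x$ with $H_C(x)>0$ for which equality holds in every column. Some column then has two positive weighted entries, say in rows $i$ and $j$. The claim forces $x_iC_{io}=x_jC_{jo}$ on the whole intersection of their supports. Conversely, given two such rows, the prior on $\{i,j\}$ that satisfies these equations gives equality in every column and has positive entropy $H_C(x)$. □

Theorem 3.1 and Proposition 4.2 might suggest that pairs of secrets determine $c_{HR}$. The next example shows that this fails by the largest possible margin.

**Example 4.3 (Small supports are not enough)** Let $G$ have $n$ rows and one column for each pair of rows, with ones in those two rows. Let $M$ consist of $G$ and $\lceil n^{2/3}\rceil B_n$ side by side. Scaling $M$ down and completing it gives a channel with the same ratio $P/H$.

For $|U|\le\sqrt n$ we have $P_G(\mathbf 1_U)=\binom{|U|}2\le\sqrt n\,h(\mathbf 1_U)$. Apply Lemma 2.2 to any set of at most $\sqrt n$ rows. It shows that every prior supported on such a set satisfies

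$$P_M(x)\le(1/K+n^{-1/6})\,H_M(x).$$

At the uniform prior, however, $P_M\ge(n-1)/2$ and $H_M\le\ln4\cdot(n-1)/2+\lceil n^{2/3}\rceil R\ln n$. So, for $K$ close to $\pi$ and $n$ large, all priors with at most $\sqrt n$ secrets allow a factor close to $\ln4/\pi$, while $c_{HR}$ is close to 1.

## 5 The hardness of the improvement factors

Our main theorem shows that the algorithms above cannot be improved.

**Theorem 5.1** *Fix a rational $0<p<1/2$ and $\varepsilon>0$. There is a polynomial-time map from Boolean formulas to noisy rational channels $C$ such that:*

1. *if the formula is satisfiable, some prior has $P_C(x)\ge p-\varepsilon$ and $H_C(x)\le p\ln4+\varepsilon$;*
2. *otherwise, $c_{SV}(C)\le\max\{p,1/\pi\}+\varepsilon$.*

The channel has two parts. The first encodes a system of constraints. A solution gives a prior under which each of its observables leaves one candidate or two equally likely ones, which is the equality case of the Hellman-Raviv bound. The second part is made of the matrices $B_n$, with a small total weight. When the constraints are far from satisfiable, the entropy of the second part dominates the error of the first, at every prior.

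### 5.1 A layered system of constraints

An instance of *Label Cover* is a bipartite multigraph with sides $V,W$, regular on each side. Every vertex $v$ has a nonempty label set $\Sigma_v$, and every edge $\alpha=(v,w)$ has a map $\sigma_\alpha:\Sigma_v\to\Sigma_w$. A labeling *satisfies* $\alpha$ if $\sigma_\alpha$ sends the label of $v$ to that of $w$. The instance is *satisfiable* if some labeling satisfies all edges, and *$\eta$-sound* if every labeling satisfies at most a fraction $\eta$ of them.

We use the following consequence of the PCP and parallel repetition theorems [2, 16]; for regularity see [11]. *For each $\eta>0$ there is a polynomial-time reduction that sends satisfiable formulas to satisfiable instances and the other formulas to $\eta$-sound instances, with label sets of size bounded in terms of $\eta$.*

A prior may be concentrated on a small part of the instance, so we need a stronger form of soundness. Let $\mu(S)$ denote the fraction of its side that a set $S$ occupies. Call an instance *hereditarily $\eta$-sound* if, for all $S\subseteq V$, all $T\subseteq W$ and all labelings, the satisfied edges between $S$ and $T$ make up at most a fraction $\eta(\mu(S)+\mu(T))$ of all edges.

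**Lemma 5.2** *The reduction above exists also with "hereditarily $\eta$-sound" in place of "$\eta$-sound".*

**Proof** Start from the reduction for $\eta^2$, and let $t=\lceil\eta^{-2}\rceil$. Replace $V$ by $V^t$, where a tuple is labeled by a tuple of labels. For each tuple $(v_1,\dots,v_t)$, index $i$ and old edge $\alpha=(v_i,w)$, join the tuple to $w$ by an edge whose map applies $\sigma_\alpha$ to the $i$-th label.

This preserves regularity and satisfiability. It also preserves $\eta^2$-soundness, because fixing $i$ and the other coordinates leaves a copy of the old instance.

Suppose that the old instance is $\eta^2$-sound. Given $S\subseteq V^t$ and $T\subseteq W$, let $u=\mu(S)+\mu(T)$. If $u\ge\eta$, the required bound follows from $\eta^2\le\eta u$.

If $u<\eta$, let $g(v)$ be the fraction of the old edges at $v$ that end in $T$. For uniform $v$, it has mean $\mu(T)$ and variance at most $\mu(T)$. By the Cauchy-Schwarz inequality, the fraction of new edges that join $S$ to $T$ is

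$$\mathbb E\Bigl[\mathbf 1_S\cdot\frac1t\sum_ig(v_i)\Bigr]\le\mu(S)\mu(T)+\sqrt{\frac{\mu(S)\mu(T)}t}\le\frac{u^2}4+\frac{\eta u}2\le\eta u.\qquad\square$$

**Lemma 5.3** *Fix an integer $L\ge1$. From an instance with bounded label sets one can build, in polynomial time, disjoint sets $Q_0,\dots,Q_L$ of a common size $N$, bounded label sets $\Sigma_q$ for their elements, and instances with edge sets $E_l$ from $Q_l$ to $Q_{l+1}$ for $0\le l<L$, with the following properties.*

- *(a) If the original instance is satisfiable, one labeling satisfies all the $E_l$.*
- *(b) If the original instance is hereditarily $\eta$-sound, so is each $E_l$.*
- *(c) For $q\in Q_l$ with $l<L$ and distinct $a,a'\in\Sigma_q$, at most a fraction $1/L$ of the edges $\alpha$ leaving $q$ have $\sigma_\alpha(a)=\sigma_\alpha(a')$.*
- *(d) Any two vertices are joined by at most a fraction $N^{-3/2}$ of $E_l$.*

*Moreover, $N$ can be made larger than any prescribed constant.*

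**Proof** Let $\Omega_l$ be the set of words of length $2L$ that have $l$ letters in $W$ and the others in $V$. Let $N_0$ be a sufficiently large constant multiple of $\prod_{l=0}^L|\Omega_l|$, and let $N=N_0^2$. An element of $Q_l$ is a word of $\Omega_l$ together with a *tag* in $\{1,\dots,N/|\Omega_l|\}$. A label for it assigns to each position a label of the letter in that position.

An edge leaving $q\in Q_l$ is specified by a position that holds a letter $v\in V$, an original edge $(v,w)$, and a tag for $Q_{l+1}$. It leads to the word with $w$ substituted in that position, carrying the chosen tag. Its map applies the original map in that position and copies the other labels. Each $E_l$ is regular on both sides.

For (a), label every letter according to a solution. For (c), choose a position in which $a$ and $a'$ differ. Their images can agree only if the edge acts on that position, and the edge chooses uniformly among $2L-l>L$ positions. For (d), a random edge has a uniform starting vertex and an independent new tag with at least $\sqrt N$ equally likely values.

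For (b), fix a labeling and sets $S\subseteq Q_l$, $T\subseteq Q_{l+1}$. A random edge $(q,q')$ of $E_l$ consists of a uniform original edge and an independent *context*: the position, the other letters, and the two tags. Once the context is fixed, $S$ and $T$ determine subsets of $V$ and $W$, and the labels in the chosen position determine a labeling of the original instance. If the new edge is satisfied, so is the original one.

Conditionally on the context, the probability of a satisfied edge from $S$ to $T$ is thus at most $\eta(\Pr[q\in S]+\Pr[q'\in T])$. Averaging over the context gives (b), since $q$ and $q'$ are each uniform. □

### 5.2 The channel

The secrets are the pairs $(q,a)$ with $q\in Q_0\cup\dots\cup Q_L$ and $a\in\Sigma_q$. We write $x_q$ for the restriction of a vector $x$ to the secrets with first component $q$.

Give each edge $\alpha\in E_l$ the weight $\theta_\alpha=pN/|E_l|$. By regularity, the edges leaving any vertex have total weight at most $p$, and so do the edges entering it.

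Define a matrix $G$ with one column for each edge $\alpha=(q,q')$ and label $b\in\Sigma_{q'}$. This column has the entry $\theta_\alpha$ in row $(q',b)$ and in all rows $(q,a)$ with $\sigma_\alpha(a)=b$, and zeros elsewhere. The row sums of $G$ are at most $2p$. Bounding the maximum in each column from below by the term of row $(q',b)$, we obtain

$$P_G(x)\le p\qquad\text{for every prior }x. \tag{7}$$

**Lemma 5.4** *Suppose that the original instance is hereditarily $\eta$-sound, and that $k,N\ge2$. Then, for all $x\ge0$,*

$$P_G(x)\le\Bigl(\frac1{\ln k}+\frac kL\Bigr)\sum_qh(x_q)+\Bigl(\frac{4k^2\eta}{\ln N}+N^{-1/4}\Bigr)h(x).$$

**Proof** By Lemma 2.2 we may assume that $x=\mathbf 1_U$. Let $U_q=\{a:(q,a)\in U\}$ and $u_q=|U_q|$, so that $h(x_q)=u_q\ln u_q$, with $0\ln0=0$.

Consider an edge $\alpha=(q,q')$ and a label $b$ that has $j$ preimages in $U_q$. The corresponding column contributes nothing if $j=0$. Otherwise it contributes $\theta_\alpha(j-1)$, and a further $\theta_\alpha$ if $b\in U_{q'}$. Hence

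$$P_G(\mathbf 1_U)=\sum_\alpha\theta_\alpha(s_\alpha+t_\alpha),\qquad s_\alpha=u_q-|\sigma_\alpha(U_q)|,\quad t_\alpha=|\sigma_\alpha(U_q)\cap U_{q'}|.$$

Call $q$ *heavy* if $u_q>k$, and *light* otherwise. We split the terms into three groups.

*The terms $s_\alpha$ with $q$ heavy, and the terms $t_\alpha$ with $q$ or $q'$ heavy.* We have $s_\alpha+t_\alpha\le u_q$ and $t_\alpha\le u_{q'}$. The edges at a vertex have total weight at most $2p\le1$. So these terms contribute at most

$$\sum_{q\text{ heavy}}u_q\le\frac1{\ln k}\sum_qh(x_q).$$

*The terms $s_\alpha$ with $q$ light.* Here $s_\alpha$ is at most the number of pairs in $U_q$ that have the same image. By (c), these terms contribute at most

$$\frac1L\sum_{q\text{ light}}\binom{u_q}2\le\frac kL\sum_qh(x_q).$$

*The terms $t_\alpha$ with $q$ and $q'$ light.* Let $\tau$ be their contribution, and let $S_l$ be the set of the $q\in Q_l$ with $1\le u_q\le k$. Label each such $q$ independently and uniformly from $U_q$, and label the other vertices arbitrarily. An edge $\alpha$ from $S_l$ to $S_{l+1}$ is then satisfied with probability at least $t_\alpha/k^2$. By (b),

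$$\tau\le pk^2\eta\sum_{l<L}\bigl(|S_l|+|S_{l+1}|\bigr)\le k^2\eta\,|U|.$$

If $|U|\ge N^{1/4}$, this is at most $(4k^2\eta/\ln N)\,h(x)$. If $|U|<N^{1/4}$, we use instead $t_\alpha\le u_qu_{q'}$. By (d), the edges between two given vertices have total weight at most $N^{-1/2}$, so

$$\tau\le N^{-1/2}\binom{|U|}2\le N^{-1/4}h(x).$$

Adding the three groups proves the lemma. □

**Proof of Theorem 5.1** Let $0<\delta<1$ be a small rational with $2p+\delta^2\le1$. Choose $0<K<\pi$ with $1/K\le1/\pi+\delta$, and take $R$ from Theorem 3.3. Then fix, in this order, a number $\beta$, integers $k\ge2$ and $L$, and a number $\eta$ with

$$\beta=\frac{\delta^2}{2R},\qquad\frac1{\ln k}\le\frac{\delta\beta}2,\qquad L\ge\frac{2k}{\delta\beta},\qquad\eta=\frac{\delta\beta}{16k^2}.$$

Apply Lemmas 5.2 and 5.3 to the formula. Take $N$ so large that $\lambda=\lceil\log_2N\rceil$ satisfies

$$\ln\bigl((L+1)N\bigr)\le\lambda\le2\ln N\qquad\text{and}\qquad\lambda N^{-1/4}\le\delta\beta/2.$$

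Let $n$ be the number of secrets. Form a matrix $B$ by placing side by side $(\beta/\lambda)B_n$ and, for each $q$, a copy of $\beta B_{|\Sigma_q|}$ on the rows of $q$, extended by zeros. Its row sums are at most $2\beta R=\delta^2$. With $\Phi(x)=\sum_qh(x_q)+h(x)/\lambda$, Theorem 3.3 gives

$$KP_B\le H_B\qquad\text{and}\qquad\beta\Phi\le H_B\le\beta R\,\Phi. \tag{8}$$

The channel $C$ is the completion of $G$ and $B$ side by side. It is noisy, rational and computable in polynomial time.

**Satisfiable case** Take a labeling as in (a), and let $x$ be uniform on the $(L+1)N$ secrets that it selects. For each edge, one column of $G$ contains exactly two selected secrets, and the other columns contain none. The edges have total weight $pLN$, so

$$P_G(x)=\frac{pL}{L+1},\qquad H_G(x)=\ln4\cdot P_G(x).$$

Every $h(x_q)$ is zero, hence $\Phi(x)=\ln((L+1)N)/\lambda\le1$. Thus $P_C(x)\ge p-\delta$ and, by (8), $H_C(x)\le p\ln4+\delta^2$.

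**Unsatisfiable case** By Lemma 5.4, our choice of constants, and (8), we have $P_G\le\delta\beta\Phi\le\delta H_B$. The row sums of $B$ give $P_B(x)\le\delta^2$ at every prior. Write $P=P_C(x)$ and $H=H_C(x)$. Using also (7) and (8), we find that every prior satisfies

$$P\le\min\{p,\delta H\}+\min\{\delta^2,H/K\}.$$

We consider three ranges of $H$, and apply (2) in the first two.

- If $H\le\delta$, then $P\le(1/\pi+2\delta)H\le(1/\pi+2\delta)(1+\delta)(1-e^{-H})$.
- If $\delta<H\le\delta^{-1/2}$, then $P\le2\delta H\le2(\delta+\sqrt\delta)(1-e^{-H})$.
- If $H>\delta^{-1/2}$, then $P\le p+\delta^2\le\dfrac{p+\delta^2}{1-e^{-1/\sqrt\delta}}\,(1-e^{-H})$.

As $\delta\to0$, the three coefficients tend to $1/\pi$, $0$ and $p$. So both claims of the theorem hold for a small enough $\delta$, depending only on $p$ and $\varepsilon$. □

### 5.3 The approximation thresholds

For rationals $0<s<c\le1$, the *$(s,c)$-gap problem* for a factor asks whether the factor is at least $c$ or at most $s$, given a noisy channel for which one of the two holds.

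**Corollary 5.5**

1. *The gap problem for $c_{HR}$ is NP-hard if $s>\ln4/\pi$ and $c<1$, and polynomial otherwise.*
2. *For $c<1$, the gap problem for $c_{SV}$ is NP-hard if $s>1/\pi$ and $c<\Gamma(s)$, and polynomial otherwise.*

**Proof** For the hardness in 1, apply Theorem 5.1 with $p=1/4$ and $\varepsilon$ small. The first case gives $c_{HR}\ge\ln4\,(p-\varepsilon)/(p\ln4+\varepsilon)\ge c$. By (3), the second gives $c_{HR}\le\ln4\,(1/\pi+\varepsilon)\le s$. If instead $s\le\ln4/\pi$, the problem is trivial by Corollary 3.4, and if $c=1$ it is solved by Proposition 4.2.

For the hardness in 2, choose a rational $0<p<\min\{s,1/2\}$ with $p/(1-4^{-p})>c$. This is possible because $c<\Gamma(s)$. For small $\varepsilon$, the two cases of Theorem 5.1 give $c_{SV}\ge c$ and $c_{SV}\le s$ respectively.

If $s\le1/\pi$, the problem is again trivial. Finally, suppose that $\Gamma(s)\le c<1$, so that $s<1/2$. By Proposition 4.1, $P^*\ge s$ implies $c_{SV}>s$, while $P^*<s$ implies $c_{SV}\le\Gamma(P^*)<c$. It is then enough to compare $P^*$ with $s$. □

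A *$\rho$-approximation* of a factor is a number between the factor and $\rho$ times the factor. It therefore yields a valid bound on the Bayes' risk.

**Corollary 5.6** *For fixed $\rho\ge1$, computing a $\rho$-approximation of $c_{HR}$ is polynomial if $\rho>\pi/\ln4$ and NP-hard if $\rho<\pi/\ln4$. The same holds for $c_{SV}$ with the threshold $1/(1-4^{-1/\pi})$.*

**Proof** The algorithms return 1 and a close rational upper estimate of $\Gamma(P^*)$, respectively. They are correct by Corollary 3.4 and Proposition 4.1.

Conversely, a $\rho$-approximation solves the gap problem whenever $c/s>\rho$. Among the hard pairs of Corollary 5.5, $c/s$ approaches $\rho_{HR}$ when $s\downarrow\ln4/\pi$ and $c\uparrow1$. It approaches $\rho_{SV}$ when $s\downarrow1/\pi$ and $c$ is close to $\Gamma(s)$. □

## 6 Application: Crowds

The hardness results concern worst-case matrices. For a particular protocol, a single prior can show that the enumeration of corner points has little to offer. We illustrate this on Crowds [18].

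In a fully connected crowd with $n\ge2$ honest users, the secret is the initiator and the observable is the user detected by the attacker. Conditionally on a detection, the matrix has a value $a$ on the diagonal and a value $b\le a$ elsewhere, with $a+(n-1)b=1$. Reiter and Rubin's *probable innocence* is the condition $a\le1/2$.

**Proposition 6.1** *If a fully connected crowd satisfies probable innocence, then $c_{HR}>n/(n+\log_2n)$.*

**Proof** The uniform prior on two users has $P=nb/2$ and $H=(n-2)b\ln2+h(a,b)$. Probable innocence gives $a/b\le n-1$, so

$$h(a,b)=a\ln(1+b/a)+b\ln(1+a/b)\le b(1+\ln n).$$

Since $1<2\ln2$, we get $H<b(n\ln2+\ln n)$, and the claim follows from $c_{HR}\ge\ln4\cdot P/H$. □

The gain for the Hellman-Raviv bound thus vanishes as such a crowd grows.

For the grid network of [6, Figure 4], we use the rounded entries printed there. Users 1 and 3 have the rows $(0.33,0.33,0.17,0.17)$ and $(0.33,0.17,0.33,0.17)$. The uniform prior on them gives $P=0.42$ and $H\approx0.667$, hence $c_{HR}>0.87$ and $c_{SV}>0.86$. This is consistent with the value $c_{SV}=0.925$ found in [6] by the full enumeration.

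## References

[1] A. Alvarado, F. Brännström, E. Agrell, and T. Koch. High-SNR asymptotics of mutual information for discrete constellations with applications to BICM. *IEEE Trans. on Information Theory*, 60(2), 2014. arXiv:1212.6526.

[2] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3), 1998.

[3] S. Barman and O. Fawzi. Algorithmic aspects of optimal channel coding. *IEEE Trans. on Information Theory*, 64(2), 2018.

[4] R. Bruno and U. Vaccaro. The information bottleneck and the privacy funnel are NP-hard. arXiv:2610.22272, 2026.

[5] K. Chatzikokolakis, G. Cherubin, C. Palamidessi, and C. Troncoso. Bayes security: a not so average metric. In *Proc. of CSF*, 2023. arXiv:2011.03396.

[6] K. Chatzikokolakis, C. Palamidessi, and P. Panangaden. Probability of error in information-hiding protocols. In *Proc. of CSF*, pages 341–354, 2007.

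[7] K. Chatzikokolakis, C. Palamidessi, and P. Panangaden. On the Bayes risk in information-hiding protocols. *Journal of Computer Security*, 16(5), 2008.

[8] O. Diekmann. Run for your life. A note on the asymptotic speed of propagation of an epidemic. *Journal of Differential Equations*, 33(1), 1979.

[9] I. Dinur, V. Guruswami, S. Khot, and O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM Journal on Computing*, 34(5), 2005.

[10] M. Feder and N. Merhav. Relations between entropy and error probability. *IEEE Trans. on Information Theory*, 40(1), 1994.

[11] U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4), 1998.

[12] M. Hellman and J. Raviv. Probability of error, equivocation, and the Chernoff bound. *IEEE Trans. on Information Theory*, 16(4), 1970.

[13] A. Joffe. On a set of almost deterministic k-independent random variables. *Annals of Probability*, 2(1), 1974.

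[14] S. Khot. Hardness results for coloring 3-colorable 3-uniform hypergraphs. In *Proc. of FOCS*, 2002.

[15] D. Moshkovitz. Parallel repetition from fortification. In *Proc. of FOCS*, 2014.

[16] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27(3), 1998.

[17] M. D. Reid and R. C. Williamson. Information, divergence and risk for binary experiments. *Journal of Machine Learning Research*, 12, 2011.

[18] M. K. Reiter and A. D. Rubin. Crowds: anonymity for Web transactions. *ACM Trans. on Information and System Security*, 1(1), 1998.

[19] N. Santhi and A. Vardy. On an improvement over Rényi's equivocation bound. arXiv:cs/0608087, 2006.

[20] H. Yasuoka and T. Terauchi. Quantitative information flow: verification hardness and possibilities. In *Proc. of CSF*, 2010.

## 7 Appendix

**Proof of Lemma 3.2** We first construct a continuous random variable, and then round it. The construction uses a truncated product of an exponential and a cosine, a device familiar from the study of convolution equations [8].

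Choose $\omega>0$ with $K'=\pi/\cosh(\pi\omega)>K$. Let $a=\pi/(2\omega)$ and $\kappa(u)=1/(2\cosh(u/2))$. The Fourier transform of the hyperbolic secant gives

$$\int_{\mathbb R}\cos(\omega v)\,\kappa(v-t)\,dv=K'\cos(\omega t).$$

Let $|t|\le a$. The part of this integral over $v\ge a$ is nonpositive. Indeed, for each integer $j\ge0$ the cosine is nonpositive on $[(4j+1)a,(4j+3)a]$, and translation by $2a$ reverses its sign and decreases $\kappa(v-t)$. The same holds by symmetry for $v\le-a$. Therefore

$$\int_{-a}^{a}\cos(\omega v)\,\kappa(v-t)\,dv\ge K'\cos(\omega t)\qquad(|t|\le a). \tag{9}$$

For a nonnegative function $F$, define

$$(TF)(t)=\int_{\mathbb R}\frac{F(v)}{1+e^{v-t}}\,dv.$$

This is nondecreasing both in $F$ and in $t$. Let $F_0(v)=e^{v/2}\cos(\omega v)$ on $[-a,a]$, and $F_0(v)=0$ elsewhere. Since $e^{v/2}/(1+e^{v-t})=e^{t/2}\kappa(v-t)$, inequality (9) says that $TF_0\ge K'F_0$ on $[-a,a]$. Outside this interval the same inequality is trivial.

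On $(-a,a)$, the derivative of $F_0$ is positive before the point $v_*$ with $\tan(\omega v_*)=1/(2\omega)$, and negative after it. Let $F(t)=F_0(\min\{t,v_*\})$. Then $F\ge F_0$, and for all $t$,

$$TF(t)\ge TF_0(\min\{t,v_*\})\ge K'F(t). \tag{10}$$

Let $X$ have density $\gamma e^{-v}F'(v)$ on $(-a,v_*)$, where $\gamma$ is the normalizing constant. Then $\mathbb E[e^X\mathbf 1_{\{X\le t\}}]=\gamma F(t)$. From $\ln(1+e^{t-X})=\int_X^\infty(1+e^{v-t})^{-1}dv$ and Fubini's theorem, we get

$$\mathbb E\bigl[e^X\ln(1+e^{t-X})\bigr]=\gamma\,TF(t).$$

By (10), the variable $e^X$ satisfies (5) with the constant $K'$ for all $w=e^t$, and trivially for $w=0$. This property is invariant under positive scaling, so it also holds for $Z_0=e^{a+X}\ge1$.

The variable $Z_0$ has a positive density on a bounded interval, so its quantile function is uniformly continuous on $[0,1]$. For large $d$ there is thus a rational-valued step function, with $2^d$ steps of equal length, that lies between the quantile function and $K'/K$ times it. Its values form our list, and $R$ is any integer above them.

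This gives a coupling with $Z_0\le Z\le(K'/K)Z_0$. Since $z\ln(1+w/z)$ is nondecreasing in $z$,

$$\mathbb E\bigl[Z\ln(1+w/Z)\bigr]\ge\mathbb E\bigl[Z_0\ln(1+w/Z_0)\bigr]\ge K'\,\mathbb E\bigl[Z_0\mathbf 1_{\{Z_0\le w\}}\bigr]\ge K\,\mathbb E\bigl[Z\,\mathbf 1_{\{Z\le w\}}\bigr].\qquad\square$$
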